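# A Short Proof of Three Vector Gaussian Rate-Distortion Theorems with Variable Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single message describes a Gaussian vector source to two decoders that hold different, jointly Gaussian side information. Without assuming degradedness, Unal and Wagner found the optimal rate under scaled-identity covariance constraints, under trace constraints, and, when the conditional covariances of the source are diagonal, under componentwise mean square constraints. In each case the distortion levels must be dominated by the conditional covariances. We give a short proof of all three theorems under the same hypotheses. The converses follow from one inequality, obtained by applying the Shannon lower bound twice to the code itself.

## I. Introduction

In the Heegard–Berger problem, an encoder sends one description of a source to several decoders, and each decoder combines it with its own side information. Heegard and Berger [2] found the optimal rate when the side information is degraded, and Watanabe [3] found it for a product of two sources degraded in opposite orders. For Gaussian vectors, Xu *et al.* [4] treat the degraded case with successive refinement. General bounds for many decoders appear in [5].

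Gaussian vector side information is typically not degraded. The main results of Unal and Wagner [1, Theorems 2–4] nevertheless give the two-decoder rate for three classes of instances. The constraint is either a scaled-identity bound on the error covariance, a bound on its trace, or, for diagonal conditional covariances, a bound on each of its diagonal entries. In all three classes the distortion levels are dominated by the conditional covariances of the source.

The proof in [1] is the only one we know of. It derives a single-letter Minimax bound with three auxiliary random variables, weakens it twice for two of the classes, and then solves the resulting optimization problems. This requires a convexity lemma, a matrix "variance-drop" lemma, two proofs that Gaussian auxiliaries suffice, an inequality for diagonals of matrix inverses, and two further reductions for the trace constraint.

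We prove the same three theorems without these steps. We apply the maximum-entropy bound at the outset, coordinate by coordinate, to the whole block. A code then enters only through its componentwise mean square errors. No optimization over auxiliary random variables arises, and the only estimation step is a weighted average of two scalar estimates. The resulting inequality gives all three converses. For achievability we use the Heegard–Berger coding theorem, as [1] does.

Several ingredients are borrowed. The coordinates, the enhanced side information, its realization as an extra noisy observation, and the test channels all come from [1]. Enhancement is due to Weingarten *et al.* [6] and was applied to this problem in [3]. Splitting the rate into two layers is the idea of the degraded converse in [2]. Comparing the optimal estimate with a linear combination of a reconstruction and a noisy observation is the method of Wang, Chen and Wu [7], which also underlies the variance-drop lemma. Block-level converses with an artificial noisy observation go back to Ozarow [8]; see also [9].

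Section II formulates the problem, and Section III proves the lower bound. Section IV states the optimality results. Section V gives the achievable scheme, and Section VI completes the proofs. Section VII contains closing remarks.

## II. Problem Definition

Let $X\in\mathbb R^k$, $Y_1$ and $Y_2$ be zero-mean jointly Gaussian vectors whose conditional covariances satisfy $K_{X|Y_i}\succ0$. Let $(X^n,Y_1^n,Y_2^n)$ consist of $n$ independent copies. The index $i$ always ranges over $\{1,2\}$.

**Definition 1.** A *code* consists of a message $J=f(X^n)\in\{1,\dots,M\}$ and reconstructions $\hat X_i^n=g_i(J,Y_i^n)$. Its *rate* is $n^{-1}\log M$, and its *error matrices* are
$$\Sigma_i=\frac1n\sum_{t=1}^n\mathbb E\big[(X_t-\hat X_{it})(X_t-\hat X_{it})^{\mathsf T}\big].$$

**Definition 2.** Given a distortion map $\Gamma$ and levels $D=(D_1,D_2)$, a rate $R$ is *achievable* if, for every $\epsilon>0$, some code of rate at most $R+\epsilon$ has $\Gamma(\Sigma_i)\preceq D_i+\epsilon I$. The infimum of the achievable rates is $R(D)$.

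**Notation 1.** The determinant of $G$ is $|G|$, and $G_{\rm diag}$ is $G$ with its off-diagonal entries set to zero. Maxima and minima of diagonal matrices are entrywise. The componentwise power of a sequence of random vectors is
$$\operatorname{pow}(\xi^n)=\Big(\frac1n\sum_{t=1}^n\mathbb E[\xi_t\xi_t^{\mathsf T}]\Big)_{\rm diag}.$$

The three problems solved in [1] are the following.

1. *MSE:* $\Gamma(\Sigma)=\Sigma_{\rm diag}$, the matrices $K_{X|Y_i}$ and $D_i$ are diagonal, and $0\prec D_i\preceq K_{X|Y_i}$.
2. *Scaled identity:* $\Gamma(\Sigma)=\Sigma$ and $D_i=d_iI$, where $0\prec d_iI\preceq K_{X|Y_i}$.
3. *Trace:* $\Gamma(\Sigma)=\operatorname{Tr}\Sigma$ and $D_i=d_i$, where $0\prec d_iI\preceq K_{X|Y_i}$.

The first problem allows us to permute the coordinates of $X$, and the other two are invariant under orthogonal transformations of $X$. As in [1], we may therefore assume throughout that
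$$K:=K_{X|Y_2}^{-1}-K_{X|Y_1}^{-1}=\operatorname{diag}(A,B),\tag{1}$$
where $A\succeq0$ and $B\prec0$ are diagonal. Put $\Lambda_1=\operatorname{diag}(A,0)$ and $\Lambda_2=\operatorname{diag}(0,-B)$, so that
$$P:=K_{X|Y_1}^{-1}+\Lambda_1=K_{X|Y_2}^{-1}+\Lambda_2.\tag{2}$$

**Notation 2.** The diagonal blocks of a matrix $G$ in the positions of $A$ and $B$ are $G'$ and $G''$. Likewise $X=(X',X'')$. An empty block has determinant one.

If $\xi\leftrightarrow X\leftrightarrow\eta$ is a jointly Gaussian Markov chain with $K_{X|\xi},K_{X|\eta}\succ0$, then Bayes' rule gives
$$K_{X|\xi,\eta}^{-1}=K_{X|\xi}^{-1}+K_{X|\eta}^{-1}-K_X^{-1}.\tag{3}$$
An *observation of strength* $\Omega\succeq0$ is a vector $\Omega^{1/2}X+N$, where $N\sim\mathcal N(0,I)$ is fresh independent noise. Conditioning on it adds $\Omega$ to the inverse conditional covariance of $X$.

## III. Lower Bound

For a pair $\Delta=(\Delta_1,\Delta_2)$ of positive definite diagonal matrices, define
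$$T_i=\Delta_i^{-1}+\Lambda_i,\qquad T=\max\{T_1,T_2\},$$
$$F_i(\Delta)=\frac12\log\frac{|K_{X|Y_i}|\,|T|}{|I+\Lambda_i\Delta_i|},\qquad F=\max\{F_1,F_2\}.\tag{4}$$

**Theorem 1.** *In coordinates satisfying (1), every code with $(\Sigma_i)_{\rm diag}\preceq\Delta_i$ for both $i$ has rate at least $F(\Delta)$.*

We first recall the Shannon lower bound. Let $(\xi_t,\eta_t)$ be i.i.d. jointly Gaussian pairs with $K_{\xi|\eta}\succ0$. Suppose that a function $\hat\xi^n$ of $(J,\eta^n)$ has $\operatorname{pow}(\xi^n-\hat\xi^n)\preceq G$, with $G$ diagonal. The maximum-entropy property gives $h(\xi^n|J,\eta^n)\le h(\xi^n-\hat\xi^n)\le\frac n2\log|2\pi eG|$. Hence
$$I(\xi^n;J|\eta^n)\ge\frac n2\log\frac{|K_{\xi|\eta}|}{|G|}.\tag{5}$$

*Proof of Theorem 1.* At each time, give Decoder $i$ an extra observation $Z_i=\Lambda_i^{1/2}X+N_i$. By (2), $K_{X|Y_i,Z_i}=P^{-1}$ for both $i$.

The two decoders are now equally well informed. Indeed, let $S_i=\mathbb E[X|Y_i,Z_i]$. Then $S_i\sim\mathcal N(0,K_X-P^{-1})$, and $X-S_i\sim\mathcal N(0,P^{-1})$ is independent of $(Y_i,Z_i)$. Since $J$ is a function of $X^n$, the law of $(X^n,J,S_i^n)$ does not depend on $i$, and $(X^n,J)\leftrightarrow S_i^n\leftrightarrow(Y_i^n,Z_i^n)$. Therefore
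$$\Theta:=\operatorname{pow}\big(X^n-\mathbb E[X^n|J,Y_i^n,Z_i^n]\big)=\operatorname{pow}\big(X^n-\mathbb E[X^n|J,S_i^n]\big)$$
is the same for both $i$.

One estimate available to Decoder $i$ is the weighted average $T_i^{-1}(\Delta_i^{-1}\hat X_{it}+\Lambda_i^{1/2}Z_{it})$. Its error is
$$T_i^{-1}\big(\Delta_i^{-1}(X_t-\hat X_{it})-\Lambda_i^{1/2}N_{it}\big).$$
The two terms are independent and all the matrices are diagonal, so this error has power at most $T_i^{-2}(\Delta_i^{-1}+\Lambda_i)=T_i^{-1}$. The conditional mean does at least as well in every coordinate. Thus $\Theta\preceq T_i^{-1}$ for both $i$, that is,
$$\Theta\preceq T^{-1}.\tag{6}$$

Even without the extra observation, Decoder $i$ can estimate $Z_{it}$ by $\Lambda_i^{1/2}\hat X_{it}$, with error power at most $I+\Lambda_i\Delta_i$. Apply (5) once with this estimate and once with (6):
$$\begin{aligned}
\log M&\ge I(X^n,Z_i^n;J|Y_i^n)\\
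&=I(Z_i^n;J|Y_i^n)+I(X^n;J|Y_i^n,Z_i^n)\\
&\ge\frac n2\log\frac{|K_{Z_i|Y_i}|}{|I+\Lambda_i\Delta_i|}+\frac n2\log\frac{|T|}{|P|}.
\end{aligned}\tag{7}$$
Since $|K_{Z_i|Y_i}|=|I+K_{X|Y_i}\Lambda_i|=|K_{X|Y_i}||P|$, the last line equals $nF_i(\Delta)$. ∎

## IV. Optimality Results

Because $|I+\Lambda_1\Delta_1|=|\Delta_1'||T_1'|$ and $|I+\Lambda_2\Delta_2|=|\Delta_2''||T_2''|$, we can rewrite (4) as
$$\begin{aligned}
F_1(\Delta)&=\frac12\log\frac{|K_{X|Y_1}||T''|}{|\Delta_1'|}+\frac12\log\frac{|T'|}{|T_1'|},\\
F_2(\Delta)&=\frac12\log\frac{|K_{X|Y_2}||T'|}{|\Delta_2''|}+\frac12\log\frac{|T''|}{|T_2''|}.
\end{aligned}\tag{8}$$

**Theorem 2** ([1, Theorems 2 and 3])**.** *For the MSE and scaled-identity problems of Section II, $R(D)=\max\{F_1(D),F_2(D)\}$.*

To recover the formulas as printed in [1], put $\hat D_1=(D_1^{-1}+K)^{-1}$ and $\tilde D_2=(D_2^{-1}-K)^{-1}$. At $\Delta=D$ we have $T_1^{-1}=\operatorname{diag}(\hat D_1',D_1'')$ and $T_2^{-1}=\operatorname{diag}(D_2',\tilde D_2'')$, so (8) reads
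$$\begin{aligned}
F_1(D)&=\frac12\log\frac{|K_{X|Y_1}|}{|D_1'|\,|\min\{D_1'',\tilde D_2''\}|}+\frac12\log\frac{|\hat D_1'|}{|\min\{\hat D_1',D_2'\}|},\\
F_2(D)&=\frac12\log\frac{|K_{X|Y_2}|}{|D_2''|\,|\min\{\hat D_1',D_2'\}|}+\frac12\log\frac{|\tilde D_2''|}{|\min\{D_1'',\tilde D_2''\}|}.
\end{aligned}$$

For the trace problem, let $\mathcal D$ be the set of positive definite diagonal pairs $\Delta$ with $\operatorname{Tr}\Delta_i\le d_i$. The answer in [1] is expressed instead through the set $\mathcal C$ of triples $(W,U,V)$ satisfying these conditions:

- (C1) The triple is jointly Gaussian with $(X,Y_1,Y_2)$, and $(W,U,V)\leftrightarrow X\leftrightarrow(Y_1,Y_2)$.
- (C2) $U\perp X'\mid(W,Y_1)$ and $V\perp X''\mid(W,Y_2)$.
- (C3) $K_{X|W,Y_1}$, $K_{X|W,Y_2}$, $K_{X|W,U,Y_1}$ and $K_{X|W,V,Y_2}$ are diagonal.
- (C4) $\operatorname{Tr}K'_{X|W,Y_1}+\operatorname{Tr}K''_{X|W,U,Y_1}\le d_1$ and $\operatorname{Tr}K'_{X|W,V,Y_2}+\operatorname{Tr}K''_{X|W,Y_2}\le d_2$.

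For such a triple, set
$$\begin{aligned}
R_1^{\rm Tr}&=\frac12\log\frac{|K_{X|Y_1}|}{|I+AK'_{X|W,Y_1}|\,|K'_{X|W,V,Y_2}|\,|K''_{X|W,U,Y_1}|},\\
R_2^{\rm Tr}&=\frac12\log\frac{|K_{X|Y_2}|}{|I-BK''_{X|W,Y_2}|\,|K'_{X|W,V,Y_2}|\,|K''_{X|W,U,Y_1}|}.
\end{aligned}$$

**Theorem 3** ([1, Theorem 4])**.** *For the trace problem of Section II,*
$$R(D)=\min_{\Delta\in\mathcal D}F(\Delta)=\min_{\mathcal C}\max\{R_1^{\rm Tr},R_2^{\rm Tr}\},$$
*and both minima are attained.*

## V. Achievable Scheme

We use the two-decoder Heegard–Berger theorem, with common description $W$ and private descriptions $U$ and $V$. The Appendix records the routine passage from finite alphabets to the following form.

**Theorem 4** (cf. [2, Theorem 2])**.** *Let $W,U,V$ be observations of $X$, and put*
$$R_1=I(X;W,U|Y_1)+I(X;V|W,Y_2),\qquad R_2=I(X;W,V|Y_2)+I(X;U|W,Y_1).$$
*For every $\epsilon>0$, some code of rate at most $\max\{R_1,R_2\}+\epsilon$ has $\Sigma_1\preceq K_{X|W,U,Y_1}+\epsilon I$ and $\Sigma_2\preceq K_{X|W,V,Y_2}+\epsilon I$.*

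One choice of observations serves all three problems.

**Proposition 1.** *Let $\Delta$ be a positive definite diagonal pair. Suppose that either*

*(a) $K_{X|Y_i}$ is diagonal and $\Delta_i\preceq K_{X|Y_i}$ for both $i$, or*

*(b) $\Delta_i\preceq d_iI\preceq K_{X|Y_i}$ for both $i$.*

*Then for every $\epsilon>0$, some code of rate at most $F(\Delta)+\epsilon$ has $\Sigma_i\preceq\Delta_i+\epsilon I$.*

*Proof.* Let $C=\operatorname{diag}(T_1',T_2'')$. We first check that $C\succeq P$. In case (a), $P$ is diagonal and $T_i\succeq P$ for both $i$ by (2), which suffices. In case (b), choose $j$ with $d_j=\max\{d_1,d_2\}$. Then
$$C\succeq d_j^{-1}I+\Lambda_1+\Lambda_2\succeq K_{X|Y_j}^{-1}+\Lambda_j=P.$$

Let $W$, $U$ and $V$ be observations of respective strengths
$$C-P,\qquad\operatorname{diag}(0,T''-T_2''),\qquad\operatorname{diag}(T'-T_1',0).$$
By (2), $K_{X|W,Y_i}^{-1}=C-\Lambda_i$. Hence
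$$\begin{aligned}
K_{X|W,Y_1}^{-1}&=\operatorname{diag}\big((\Delta_1')^{-1},T_2''\big),&K_{X|W,U,Y_1}^{-1}&=\operatorname{diag}\big((\Delta_1')^{-1},T''\big)\succeq\Delta_1^{-1},\\
K_{X|W,Y_2}^{-1}&=\operatorname{diag}\big(T_1',(\Delta_2'')^{-1}\big),&K_{X|W,V,Y_2}^{-1}&=\operatorname{diag}\big(T',(\Delta_2'')^{-1}\big)\succeq\Delta_2^{-1}.
\end{aligned}\tag{9}$$
The two mutual informations in $R_i$ are therefore exactly the two terms of $F_i(\Delta)$ in (8). Theorem 4 gives the result. ∎

## VI. Converse Results

### A. MSE and Scaled-Identity Constraints

*Proof of Theorem 2.* Proposition 1 with $\Delta=D$ gives $R(D)\le F(D)$. In both problems, $\Gamma(\Sigma_i)\preceq D_i+\epsilon I$ implies $(\Sigma_i)_{\rm diag}\preceq D_i+\epsilon I$. By Theorem 1, every achievable $R$ satisfies $R+\epsilon\ge F(D_1+\epsilon I,D_2+\epsilon I)$. Since $F$ is continuous, letting $\epsilon\to0$ gives $R\ge F(D)$. ∎

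### B. Trace Constraints

*Proof of Theorem 3.* Every $\Delta\in\mathcal D$ satisfies condition (b) of Proposition 1, so $R(D)\le F(\Delta)$.

Conversely, for each $m$ take a code of rate at most $R(D)+1/m$ with $\operatorname{Tr}\Sigma_i\le d_i+1/m$, and put $\Delta_i^{(m)}=(\Sigma_i)_{\rm diag}+I/m$. Theorem 1 gives $F(\Delta^{(m)})\le R(D)+1/m$. The pairs $\Delta^{(m)}$ are bounded. Their diagonal entries also stay away from zero, since in (4) the denominators are bounded and $|T|\ge1/|\Delta_i|$. Any limit point $\Delta^*$ thus lies in $\mathcal D$ and has $F(\Delta^*)\le R(D)$. This proves the first equality.

The second equality is a change of variables. Consider the triple built from $\Delta^*$ in Proposition 1. It satisfies (C1) by construction, and (C3) and (C4) by (9). It satisfies (C2) because $U$ observes only $X''$, $V$ observes only $X'$, and $X'\perp X''\mid(W,Y_i)$. Substituting (9) gives $R_i^{\rm Tr}=F_i(\Delta^*)$.

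It remains to show that no triple in $\mathcal C$ does better. Take one with finite objective, and put $\Delta_1=K_{X|W,U,Y_1}$ and $\Delta_2=K_{X|W,V,Y_2}$. By (C2),
$$\Delta_1'=K'_{X|W,Y_1},\qquad\Delta_2''=K''_{X|W,Y_2}.\tag{10}$$
Finiteness means that $\Delta_2'\succ0$ and $\Delta_1''\succ0$, so $W$ determines no coordinate of $X$. Neither does $(W,Y_i)$, because $I(X;Y_i|W)\le I(X;Y_i)<\infty$. The diagonal matrices $K_{X|W,Y_i}$ are thus positive definite, and (10) and (C4) give $\Delta\in\mathcal D$.

By (2) and (3), the matrix $H=K_{X|W,Y_i}^{-1}+\Lambda_i$ does not depend on $i$. Conditioning reduces covariance, so $T_i\succeq H$, while (10) gives $T_1'=H'$ and $T_2''=H''$. Consequently
$$T=\operatorname{diag}(T_2',T_1'')=\operatorname{diag}(\Delta_2',\Delta_1'')^{-1}.$$
Substituting in (4) gives $R_i^{\rm Tr}=F_i(\Delta)$, so the objective is at least $\min_{\mathcal D}F$. ∎

## VII. Concluding Remarks

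Conditions (a) and (b) were used only to obtain $C\succeq P$. In coordinates satisfying (1), the formula $R(D)=F(D)$ therefore holds for every positive definite diagonal pair $D$ for which $C\succeq P$ at $\Delta=D$. This is true under either the componentwise or the matrix constraint, even if the $K_{X|Y_i}$ are not diagonal. In particular, it covers all sufficiently small diagonal $D$.

Our proof and that of [1] separate at the chain rule in (7). Single-letterizing its two terms leads to the Minimax bound [1, Theorem 1] and from there to the three weaker bounds in that paper. Those bounds allow other choices of enhanced side information, and we have neither used nor reproved them. For the three optimality theorems, it is enough to bound the two terms directly.

## Appendix

The finite-alphabet result behind Theorem 4 is the two-decoder case of [2, Theorem 2]; see also [3, Proposition 3]. The counterexample to that theorem in [10] requires three or more decoders. The statement is as follows.

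*Let $(W,U,V)\leftrightarrow X\leftrightarrow(Y_1,Y_2)$ be finite-valued, let $\rho_1,\rho_2$ be distortion measures, and let $\hat X_1=\phi_1(W,U,Y_1)$ and $\hat X_2=\phi_2(W,V,Y_2)$. Then the rate $\max\{R_1,R_2\}$ is achievable with distortions $\mathbb E\rho_i(X,\hat X_i)$.*

We deduce Theorem 4 by the usual quantization argument (cf. [5, Section III-A]). Fix $L_1,L_2\succeq0$ and let $\rho_i(x,\hat x)=(x-\hat x)^{\mathsf T}L_i(x-\hat x)$.

First quantize $W,U,V,Y_1,Y_2$ by nested finite partitions that generate the Borel sets, and let $\phi_i$ be the conditional means of $X$. These converge in $L^2$ by martingale convergence. Each $R_i$ also converges, since it is a signed sum of finite terms of the form $I(X;\,\cdot\,)$. Fix sufficiently fine partitions.

Next take finite-valued quantizations $\bar X\to X$ with $\|\bar X\|\le\|X\|$. Use $\bar X$ both as the source and as the input to the three test channels, so that the required Markov chain holds. The probabilities of the quantized channel outputs are continuous in the input. By dominated convergence, the rates and distortions converge as $\bar X\to X$.

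Now apply the finite-alphabet result. By the triangle inequality in $L^2$, measuring distortion against $X$ instead of $\bar X$ has vanishing cost. We obtain codes whose rate, $\operatorname{Tr}(L_1\Sigma_1)$ and $\operatorname{Tr}(L_2\Sigma_2)$ exceed
$$\max\{R_1,R_2\},\qquad\operatorname{Tr}(L_1K_{X|W,U,Y_1}),\qquad\operatorname{Tr}(L_2K_{X|W,V,Y_2})$$
by arbitrarily little.

Finally, consider the closure of the set of triples $(r,G_1,G_2)$ that dominate the rate and error matrices of some code. This set is upward closed, and it is convex by time sharing. Any point outside it is strictly separated from it by a functional $\mu r+\operatorname{Tr}(L_1G_1)+\operatorname{Tr}(L_2G_2)$ with $\mu\ge0$ and $L_i\succeq0$. The codes just constructed rule out such a separation for $(\max\{R_1,R_2\},K_{X|W,U,Y_1},K_{X|W,V,Y_2})$. This proves Theorem 4. ∎
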